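# A Sharp No-Regret Threshold for Linear Contextual Bandits with Knapsacks under Gaussian-Smoothed Arrival Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In adversarial linear contextual bandits with knapsacks (LinCBwK), a learner must spend its budget without knowing what is still to come. Sivakumar, Zuo and Banerjee added Gaussian noise to the contexts and obtained an $O(d\log T)$ competitive ratio. We add the noise to the *arrival times*, and show that this can eliminate the multiplicative loss. An oblivious adversary fixes $T$ requests with arbitrary bounded contexts and base times in $[0,1]$. Each time is perturbed by $\mathcal N(0,\sigma^2)$, and a learner who knows $\sigma$ sees the perturbed times.

For fixed problem dimensions and budgets $B=\rho T$ with fixed $\rho\le 1/8$, we determine the minimax regret against the hindsight optimum, up to logarithmic factors, for every $\sigma$. It has a sharp transition at
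$$\sigma^2\ln T=\pi/\mathrm{AGM}(1,2)=2.1565\ldots,$$
where AGM is the arithmetic–geometric mean. Any fixed distance below this value regret is linear, and any fixed distance above it regret is $T^{1-\Omega(1)}$. For every fixed $\sigma>0$ it is $\sqrt T\exp(\Theta(\ln T/\ln\ln T))$, which has the same exponent as for i.i.d. requests. For fixed $\sigma$, regret $o(T)$ is possible even when only the order of arrival is observed. In contrast, Laplace noise of any fixed scale leaves regret linear.

## 1. Introduction

Bandits with knapsacks (Badanidiyuru et al., 2013) model a learner whose actions earn reward and use up limited resources. In the linear contextual version, both quantities are unknown linear functions of an observed context. With i.i.d. contexts the learner can collect nearly all of the optimal reward (Agrawal & Devanur, 2016). Against an adversary it cannot, because it does not know whether to spend now or wait for better requests (Immorlica et al., 2019).

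Sivakumar et al. (2022) proposed smoothed analysis as an intermediate model. Following Kannan et al. (2018), they perturb adversarial contexts by Gaussian noise. This makes the parameters easy to learn, but their guarantee is still only a $1/O(d\log T)$ fraction of the optimum. We ask whether Gaussian noise can also settle the choice between spending and waiting, and how much noise that takes.

**Time-Smoothed LinCBwK.** We leave the contexts adversarial and perturb the time of each request. The adversary commits to $T$ requests with base times in $[0,1]$, and each request arrives at its base time plus independent $\mathcal N(0,\sigma^2)$ noise. Thus $\sigma=0$ gives adversarial order and $\sigma\to\infty$ gives uniformly random order. For small $\sigma$, the adversary can still place almost all cheap requests before almost all valuable ones.

**Results.** Let $m$ be the context dimension, $K$ the number of arms and $d$ the number of resources. We define a quantity $R=R(T,\sigma)$ by a one-dimensional extrapolation problem. For every budget $B$, our algorithm earns, with high probability,
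$$\mathrm{REW}\ \ge\ \mathrm{OPT}-\tilde O\Big(\Big(\frac{\mathrm{OPT}}B+1\Big)\,m\,R\Big),\tag{1}$$
where OPT is the hindsight optimum (Theorem 1). If $m,K\ge2$ and $B\le T/8$, every learner has worst-case regret $\Omega(R)$ (Theorem 2). We then evaluate $R$. Put
$$\gamma=\sigma^2\ln T,\qquad \gamma_*=4\int_0^1\frac{d\omega}{\sqrt{(1-\omega^2)(9-\omega^2)}}=\frac{\pi}{\mathrm{AGM}(1,2)}.\tag{2}$$
Then $R=\Theta(T)$ for $\gamma\le\gamma_*-\epsilon$, and $R\le T^{1-c(\epsilon)}$ for $\gamma\ge\gamma_*+\epsilon$ (Theorem 3). For large $\gamma$, $R$ is of order $\sqrt T\exp(\Theta(\ln T/\ln\gamma))$ (Theorem 4).

**Algorithm and Analysis.** After Gaussian smoothing, the arrival intensity of any set of requests is an entire function of time, so its past determines its future. The algorithm performs this continuation from noisy data by giving signed weights to past requests. It forecasts the remaining demand of all greedy policies at once and repeatedly solves an optimistic allocation program. The constant $\gamma_*$ comes from one explicit harmonic function, which proves both sides of the threshold.

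*Table 1.* Reward guarantees, with $Z=\mathrm{OPT}/B+1$. The last row is an impossibility result for $m,K\ge 2$ and $B\le T/8$.

| Setting | Reward |
|---|---|
| I.i.d. contexts, $B=\tilde\Omega(mT^{3/4})$ (Agrawal & Devanur, 2016) | $\mathrm{OPT}-\tilde O(Zm\sqrt T)$ |
| Smoothed contexts, adaptive adversary, $B=\Omega(T^{3/4})$ (Sivakumar et al., 2022) | $\mathrm{OPT}/O(d\log T)-\tilde O(Zm\sqrt T)$ |
| Smoothed times, oblivious adversary, $\gamma\to\infty$ (this paper) | $\mathrm{OPT}-\tilde O(ZmT^{1/2+o(1)})$ |
| Same, $\gamma\ge\gamma_*+\epsilon$ | $\mathrm{OPT}-\tilde O(ZmT^{1-c(\epsilon)})$ |
| Same, $\gamma\le\gamma_*-\epsilon$ | at most $\mathrm{OPT}-\Omega(T)$ on some instance |

**Comparison with Prior Work.** Guarantees for adversarial inputs lose a multiplicative factor, such as $O(\log d\log T)$ (Kesselheim & Singla, 2020) or $T/B$ (Balseiro et al., 2023). Vanishing relative loss is known under each of the following additional conditions:

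- uniformly random order (Devanur & Hayes, 2009; Agrawal et al., 2014; Kesselheim et al., 2014);
- samples supplied in advance (Ghuge et al., 2025; Faw et al., 2026);
- a benchmark whose spending pattern is restricted (Braverman et al., 2025; Stradi et al., 2025).

We assume none of these. Kesselheim et al. (2015) study orders in which every small tuple is almost uniformly ordered. Our orders violate this even for pairs: base times $0$ and $1$ are swapped with probability $e^{-\Theta(1/\sigma^2)}$ for small $\sigma$. Hwang et al. (2018) obtain competitive ratios for arrivals with an adversarial and a stochastic component. We know of no earlier no-regret result for Gaussian-perturbed arrival times, even with known parameters.

Our model is not comparable with that of Sivakumar et al. (2022). Their adversary is adaptive and their estimates are greedy, whereas our adversary is oblivious and our algorithm uses optimism. Our results concern regret, and we make no claim about running time.

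Several ingredients are borrowed. Signed weights for predicting unseen data go back to Good & Toulmin (1956). Lemma 2 is an instance of the duality between estimators and two-point lower bounds (Donoho & Liu, 1991; Polyanskiy & Wu, 2019), and Polyanskiy and Wu also evaluate such moduli by complex analysis. Related work treats extrapolation of entire functions (Batenkov et al., 2019) and censored Gaussian mixtures (Tai & Aragam, 2023). Optimistic allocation programs appear in Agrawal & Devanur (2014), and union bounds over price policies in Devanur & Hayes (2009) and Agrawal et al. (2014).

**Notations.** The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\delta_\tau$ for a point mass, $\|\Delta\|$ for the total variation norm of a signed measure, and $\|\mathbf x\|_V^2=\mathbf x^\top V\mathbf x$. Let $\Lambda=\ln(TKd)$. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $T$ exceeds an absolute constant throughout. All proofs are in the appendices.

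## 2. Time-Smoothed LinCBwK

We measure time in units of $\sigma$ and put $L=1/\sigma$. For each request $i\in[T]$, the adversary fixes in advance a base time $\tau_i\in[0,L]$ and contexts $\mathbf x_i(1),\dots,\mathbf x_i(K)$ in the unit ball of $\mathbb R^m$. The no-op arm has context $\mathbf x_i(0)=\mathbf 0$. Request $i$ arrives at time
$$t_i=\tau_i+g_i,\qquad g_1,\dots,g_T\ \text{ i.i.d. } \mathcal N(0,1).$$

On arrival the learner sees $t_i$ and the contexts, but not $i$ or $\tau_i$. It chooses an arm $a$ and observes a reward and a consumption vector $(r,\mathbf v)\in[0,1]^{1+d}$. These are drawn independently of everything else, from a distribution fixed for $(i,a)$, with means $\boldsymbol\mu_*^\top\mathbf x_i(a)$ and $W_*^\top\mathbf x_i(a)$. The vector $\boldsymbol\mu_*$ and the $d$ columns of $W_*$ are unknown and have norm at most one. The learner knows $T,B,\sigma,m,K,d$.

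Play stops at the first request that takes the consumption of some resource above $B$. REW is the reward collected before that request.

**Benchmark.** For a set $\mathcal U$ of requests, let $\mathcal P(\mathcal U)=\sum_{i\in\mathcal U}\mathrm{conv}\{\mathbf x_i(a):0\le a\le K\}$. This polytope contains the total contexts of all fractional assignments of $\mathcal U$. The benchmark is the best fractional assignment in hindsight:
$$\mathrm{OPT}=\max\{\boldsymbol\mu_*^\top\mathbf S:\ \mathbf S\in\mathcal P([T]),\ W_*^\top\mathbf S\le B\mathbf 1\}.$$
Regret is $\mathrm{OPT}-\mathbb E[\mathrm{REW}]$.

For $\boldsymbol\psi\in\mathbb R^m$, the *greedy policy* $\boldsymbol\psi$ plays the smallest $a\in\{0,\dots,K\}$ that maximizes $\boldsymbol\psi^\top\mathbf x_i(a)$. Write $\mathbf x_i[\boldsymbol\psi]$ for the context it selects.

**Lemma 1.** *The tuple $(\mathbf x_i[\boldsymbol\psi])_{i\in[T]}$ takes at most $(3TK^2)^m$ values. For every $\mathcal U$, the polytope $\mathcal P(\mathcal U)$ is the convex hull of the points $\sum_{i\in\mathcal U}\mathbf x_i[\boldsymbol\psi]$.*

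**Extrapolation modulus.** For a signed measure $\Delta$ on $[0,L]$, let
$$G_\Delta(t)=\int e^{t\tau-\tau^2/2}\,d\Delta(\tau),$$
so that $G_\Delta\varphi=\Delta*\varphi$. With $\|f\|_s^2=\int_{-\infty}^sf^2\varphi$, define
$$\eta(s)=\sup\big\{\Delta([0,L]):\ \|\Delta\|\le1,\ \|G_\Delta\|_s\le T^{-1/2}\big\},\qquad R=T\sup_{s\le0}\Phi(s)\eta(s).\tag{3}$$

Here $\eta(s)$ measures how much total demand can change without the change being detectable by time $s$. The factor $\Phi(s)$ is the largest probability that a request has arrived by then. The function $\eta$ is nonincreasing and at most one. Since $\|G_{\delta_L}\|_0\le e^{-L^2/2}$,
$$\tfrac12\min\{T,\ e^{L^2/2}\sqrt T\}\ \le\ R\ \le\ T/2.\tag{4}$$

**Lemma 2.** *For $w$ vanishing on $(s,\infty)$ with $\|w\|_s<\infty$, let $H_w(\tau)=\int w(t)\varphi(t-\tau)\,dt$. Then*
$$\eta(s)=\inf_w\Big\{\max_{\tau\in[0,L]}|1-H_w(\tau)|+T^{-1/2}\|w\|_s\Big\}.\tag{5}$$

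## 3. Forecasting Algorithm

### 3.1. The `ForecastLinCBwK` Algorithm

Choose sufficiently large constants $C_0,C_1,C_2$, in this order, and set
$$\lambda=C_0m\Lambda,\qquad\Gamma=C_1\Lambda\sqrt T,\qquad D=C_2m\Lambda^2R.$$

**Slots.** Let $N=\lceil9T\ln T\rceil$, and define $q_n$ by $1-\Phi(q_n)=(1-1/T)^n$, so $q_0=-\infty$. For $0\le n<N$, slot $n$ is the interval $(q_n,q_{n+1}]$. Let $\mathcal U_n=\{i:t_i>q_n\}$ be the set of requests still to come, and let
$$\mathbf S_n(\boldsymbol\psi)=\sum_{i\in\mathcal U_n}\mathbf x_i[\boldsymbol\psi].$$

**Forecast.** For $n\ge1$, put $s_n=\min\{q_n,0\}$ and take a function $w$ whose objective in (5) at $s_n$ is at most $2\eta(s_n)$. Truncate it to $w_n=w\cdot\mathbb 1\{|w|\le T\eta(s_n)/\sqrt\lambda\}$. Define $\widehat{\mathbf S}_0=\mathbf 0$ and
$$\widehat{\mathbf S}_n(\boldsymbol\psi)=\sum_{i\notin\mathcal U_n}\big(w_n(t_i)-1\big)\,\mathbf x_i[\boldsymbol\psi].$$

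**Lemma 3.** *With probability at least $1-1/T$, for all $n<N$ and all $\boldsymbol\psi$,*
$$\|\widehat{\mathbf S}_n(\boldsymbol\psi)-\mathbf S_n(\boldsymbol\psi)\|_2\le E_n:=44\sqrt\lambda\,R\Big(1+\frac T{n+1}\Big).$$

**Estimation.** Let $V_n=\lambda I+\sum\mathbf x\mathbf x^\top$, where the sum is over the contexts played before slot $n$. Let $\widehat{\boldsymbol\mu}_n$ and $\widehat W_n$ be the corresponding ridge regression estimates. Let $r_{<n}$ and $\mathbf v_{<n}$ be the reward and consumption so far.

**Planning.** A *plan* $P$ is a finitely supported distribution over greedy policies. Extend $\mathbf S_n$ and $\widehat{\mathbf S}_n$ to plans by averaging. The width of a plan is
$$\mathrm{wd}_n(P)=E_n+2\sqrt\lambda\,\|\widehat{\mathbf S}_n(P)\|_{V_n^{-1}}.$$
Given a cap $B_n$, the algorithm solves
$$\max_P\ \widehat{\boldsymbol\mu}_n^\top\widehat{\mathbf S}_n(P)+\mathrm{wd}_n(P)\quad\text{s.t.}\quad\mathbf v_{<n}+\widehat W_n^\top\widehat{\mathbf S}_n(P)\le\big(B_n+\mathrm{wd}_n(P)\big)\mathbf 1.\tag{6}$$
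The program depends on $P$ only through a point of a polytope, so the maximum is attained whenever the program is feasible.

> **Algorithm 1** `ForecastLinCBwK`
>
> 1. If $B\le D$ or $L^2>\ln T$, play the no-op throughout. Otherwise set $B_0=B-D+\Gamma$.
> 2. For $n=0,\dots,N-1$:
>    - Let $P_n$ solve (6). If (6) is infeasible, let $P_n$ be the no-op policy $\boldsymbol\psi=\mathbf 0$.
>    - For each request in slot $n$, draw a fresh $\boldsymbol\psi\sim P_n$ and play greedily.
>    - Set $B_{n+1}=B_n+2(\mathrm{wd}_n(P_n)+\Gamma)/T$.
> 3. Play the no-op after time $q_N$.

### 3.2. Shadow-Solution Perspective

A plan is good only in aggregate over all remaining requests. It is executed on the requests of one slot, and these form a very biased sample.

The analysis removes this bias with a *shadow solution*, which gives every remaining request a tentative assignment. Initially it is a scaled copy of the hindsight optimum. In each slot, a remaining request arrives with some probability $p\le1/T$. With a further probability $1/T-p$, we overwrite its tentative assignment by the current plan. Every remaining request therefore adopts the plan with probability exactly $1/T$.

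In expectation, the shadow moves a $1/T$ fraction of the way towards the plan, and so inherits a $1/T$ fraction of the plan's error. The cap grows just fast enough to keep the shadow feasible. Once all requests have arrived, the shadow is the learner's actual play. The total loss is thus governed by the following sum.

**Lemma 4.** *Suppose $B>D$ and $L^2\le\ln T$, and run Algorithm 1 without the stopping rule. With probability at least $1-C/T$,*
$$\frac1T\sum_{n<N}\mathrm{wd}_n(P_n)\le Cm\Lambda^{3/2}R,$$
*where $C$ does not depend on $C_1$ or $C_2$.*

### 3.3. Main Result: Reward from `ForecastLinCBwK`

**Theorem 1.** *For every $\sigma>0$, every $B>0$ and every instance of Section 2, with probability at least $1-C/T$,*
$$\mathrm{REW}\ \ge\ \mathrm{OPT}-C\Big(\frac{\mathrm{OPT}}B+1\Big)\,m\ln^2(TKd)\,R.$$
*The same bound holds for $\mathbb E[\mathrm{REW}]$.*

## 4. Minimax Regret

### 4.1. Lower Bounds

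**Theorem 2.** *Let $m,K\ge2$, $d\ge1$ and $0<B\le T/8$. For every $\sigma>0$, every learner has regret at least $cR$ on some instance.*

When $R\ge C\sqrt T$, the hard instances have known parameters and deterministic outcomes. Their difficulty lies entirely in the allocation.

One might attribute Theorem 1 to the fact that a few late requests arrive early. The next result shows that this is not enough, since Laplace noise has much heavier tails.

**Proposition 1.** *In the setting of Theorem 2, let the $g_i$ have density $e^{-|t|}/2$. For every fixed $\sigma>0$, every learner has worst-case regret $\Omega(T)$.*

### 4.2. Evaluation of $R$

**Theorem 3.** *For every $\epsilon>0$ there is $c(\epsilon)>0$ such that, for all sufficiently large $T$:*

- *if $\gamma\le\gamma_*-\epsilon$, then $R\ge T/4$;*
- *if $\gamma\ge\gamma_*+\epsilon$, then $R\le T^{1-c(\epsilon)}$.*

**Theorem 4.** *There is an absolute constant $\gamma_0$ such that, for all $\gamma\ge\gamma_0$,*
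$$c\sqrt T\exp\Big(\frac{c\ln T}{\ln\gamma}\Big)\ \le\ R\ \le\ C\sqrt T\exp\Big(\frac{C\ln T}{\ln\gamma}\Big).$$

### 4.3. Regret Analysis

Since $\mathrm{OPT}\le T$, Theorems 1–4 combine as follows.

**Corollary 1.** *Fix $m,K\ge2$, $d\ge1$ and $\rho\in(0,1/8]$, and let $B=\rho T$. The minimax regret lies between $cR$ and $O(R\ln^2T)$. In particular it is:*

- *$\Theta(T)$ if $\limsup\sigma^2\ln T<\gamma_*$;*
- *$T^{1-\Omega(1)}$ if $\liminf\sigma^2\ln T>\gamma_*$;*
- *$T^{1/2+o(1)}$ if $\sigma^2\ln T\to\infty$;*
- *$\sqrt T\exp(\Theta(\ln T/\ln\ln T))$ if $\sigma>0$ is fixed.*

The upper bound also covers sublinear budgets. For fixed $\sigma,m,K,d$ and $\epsilon>0$, Algorithm 1 earns $(1-o(1))\mathrm{OPT}$ whenever $\min\{B,\mathrm{OPT}\}\ge T^{1/2+\epsilon}$.

## 5. Time-Smoothed LinCBwK without Timestamps

In the usual LinCBwK protocol the learner sees rounds $1,\dots,T$ and has no clock. Our model then specifies only a random reordering of an adversarial sequence. The composition of the sequence is still an analytic function of the fraction of rounds played, and this suffices for sublinear regret.

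**Theorem 5.** *Fix $m,K,d$ and $\rho,\sigma_0>0$. There is a learner that sees the requests in order of arrival, without their times and without knowing $\sigma$, whose regret is $o(T)$ uniformly over all instances with $\sigma\ge\sigma_0$ and $B\ge\rho T$.*

The proof uses compactness and gives no rate.

## 6. Conclusion

Against an oblivious adversary, Gaussian noise in the arrival times can turn adversarial LinCBwK into a no-regret problem. With linear budgets, the critical noise level is $\sigma\approx1.47/\sqrt{\ln T}$. This decreases slowly, and is about $0.4$ at $T=10^6$, so the positive results are asymptotic in nature. The lower bound shows that no algorithm manages with less noise. The exact regret exponent for finite $\gamma>\gamma_*$ and the rate without timestamps remain open.

## A. Standard Tools

**(F1)** (Freedman, 1975.) Let $M$ be a martingale with $M_0=0$, increments bounded by $b$, and total conditional variance at most $v$. Then $\max_n|M_n|\le2\sqrt{vx}+2bx$ with probability at least $1-2e^{-x}$.

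**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 2.) Consider ridge regression with regularizer $\lambda\ge1$ on at most $T$ adaptively chosen contexts of norm at most one. Let the responses lie in $[0,1]$, with conditional means $\boldsymbol\theta^\top\mathbf x$, where $\|\boldsymbol\theta\|_2\le1$. With probability at least $1-p$, at all times,
$$\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_V\le\sqrt{m\ln(1+T)+2\ln(1/p)}+\sqrt\lambda.$$
Hence, with probability at least $1-1/T$, for all $n$ and for $\boldsymbol\theta$ equal to $\boldsymbol\mu_*$ or any column of $W_*$,
$$\|\widehat{\boldsymbol\theta}_n-\boldsymbol\theta\|_{V_n}\le2\sqrt\lambda.\tag{7}$$

**(F3)** (Fan, 1953.) Let $X$ be compact and convex, and let $Y$ be convex. If $f$ is concave and continuous in $x$ and convex in $y$, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

**(F4)** (Extended maximum principle; Ransford, 1995, Theorem 3.6.9.) Let $v$ be subharmonic and bounded above on a plane domain whose boundary contains a line segment. If $\limsup v\le0$ at every finite boundary point, then $v\le0$.

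**(F5)** (Auer et al., 2002, proof of Theorem 5.1.) Consider two Bernoulli arms with means $1/2$ and $1/2+c/\sqrt T$, in unknown order. Every learner has worst-case expected regret $\Omega(\sqrt T)$.

## B. Benchmark and Forecast Bounds

**Proof of Lemma 1.** The tuple is determined by the signs of at most $TK^2$ linear forms $\boldsymbol\psi^\top(\mathbf x_i(a)-\mathbf x_i(a'))$. An arrangement of $k$ hyperplanes in $\mathbb R^m$ has at most $\sum_{j\le m}\binom kj2^j\le(2k+1)^m$ faces, which gives the count.

Each vertex of $\mathcal P(\mathcal U)$ is the unique maximizer of some linear function $\boldsymbol\psi$. It therefore equals $\sum_{i\in\mathcal U}\mathbf x_i[\boldsymbol\psi]$. ∎

**Proof of Lemma 2.** The unit ball of signed measures on $[0,L]$ is weak-* compact, and $H_w$ is continuous. Apply (F3) to
$$f(\Delta,w)=\int(1-H_w)\,d\Delta+T^{-1/2}\|w\|_s=\Delta([0,L])-\int_{-\infty}^swG_\Delta\varphi+T^{-1/2}\|w\|_s.$$
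The maximum over $\Delta$ is the objective in (5). The infimum over $w$ is $\Delta([0,L])$ if $\|G_\Delta\|_s\le T^{-1/2}$, and $-\infty$ otherwise. ∎

**Proof of Lemma 3.** For $n=0$ the error is at most $T\le E_0$. Let $n\ge1$ and write $\eta=\eta(s_n)$. Since $w_n(t_i)=0$ for $i\in\mathcal U_n$,
$$\widehat{\mathbf S}_n(\boldsymbol\psi)-\mathbf S_n(\boldsymbol\psi)=\sum_{i=1}^T\big(w_n(t_i)-1\big)\mathbf x_i[\boldsymbol\psi].$$
The summands are independent.

*Bias.* For $t\le0\le\tau$ we have $\varphi(t-\tau)\le\varphi(t)$. Hence $\mathbb E\,w(t_i)^2\le\|w\|_{s_n}^2\le4T\eta^2$. Truncation at $T\eta/\sqrt\lambda$ changes the mean by at most $4\eta\sqrt\lambda$. So $|\mathbb E\,w_n(t_i)-1|\le6\eta\sqrt\lambda$, and the mean of the sum has norm at most $6T\eta\sqrt\lambda$.

*Fluctuation.* Project the centered sum on a unit vector. By (F1) with $v=4T^2\eta^2$, $b=2T\eta/\sqrt\lambda$ and $x=\lambda$, the projection is at most $8T\eta\sqrt\lambda$ with probability at least $1-2e^{-\lambda}$. Take a union bound over $n$, over the tuples of Lemma 1, and over a $1/2$-net of the sphere with $5^m$ points. The failure probability is at most $2N(15TK^2)^me^{-\lambda}\le1/T$. Outside this event, the total error is at most $22T\eta\sqrt\lambda$.

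Finally, $\Phi(q_n)\ge n/(n+T)$. By (3),
$$T\eta\le R/\Phi(s_n)\le R(2+T/n)\le2R\big(1+T/(n+1)\big).\qquad∎$$

## C. Analysis of the Algorithm

Throughout this appendix we ignore the stopping rule, and we show at the end that it is not triggered. Let $\mathcal F_n$ contain everything that happens before slot $n$, including the identities of the requests that have arrived.

Let $h=\varphi/(1-\Phi)$ be the Gaussian hazard rate. We have $(\ln h)'=h(t)-t>0$ and $(\ln h)''=-\mathrm{Var}(g\mid g>t)<0$. So $h$ is increasing and log-concave.

By construction, $h$ integrates to $-\ln(1-1/T)\in[1/T,2/T]$ over each slot. Given $\mathcal F_n$, the requests $i\in\mathcal U_n$ arrive in slot $n$ independently, with probabilities
$$p_{i,n}=1-\exp\Big(-\int_{q_n}^{q_{n+1}}h(t-\tau_i)\,dt\Big)\in[p_n,\,1/T],\tag{8}$$
where $p_n$ is the value of this expression at $\tau_i=L$.

### C.1. Proof of Lemma 4

*Step 1: arrival probabilities.* We have $p_n\ge\frac12\int_{q_n}^{q_{n+1}}h(t-L)\,dt$. Cauchy–Schwarz on each slot gives
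$$\sum_{n<N}\frac1{T^2p_n}\le2\int_{-\infty}^{q_N}\frac{h(t)^2}{h(t-L)}\,dt.$$
For $t\le0$ the integrand is at most $4\varphi(t)^2/\varphi(t-L)$, whose integral over $\mathbb R$ is $4e^{L^2}$. For $t\ge0$, log-concavity gives $h(t)/h(t-L)\le h(0)/h(-L)\le2e^{L^2/2}$. Also $\int_{-\infty}^{q_N}h\le2N/T$. Therefore
$$\sum_{n<N}\frac1{T^2p_n}\le Ce^{L^2}\ln T.\tag{9}$$

*Step 2: information gained.* Let $Y_n$ be the sum of $\|\mathbf x\|^2_{V_n^{-1}}$ over the contexts played in slot $n$. Each term is at most $1/\lambda$.

The number of arrivals in a slot is a sum of independent Bernoulli variables with total mean at most one. With probability at least $1-1/T$, it is at most $\lambda$ in every slot, and then all $Y_n\le1$. Since $\det V_{n+1}\ge(1+Y_n)\det V_n$, we get $\sum_nY_n\le2m\ln(1+T)$.

Let $\bar Y_n=\mathbb E[Y_n\mid\mathcal F_n]$. Given $\mathcal F_n$, the variable $Y_n$ is a sum of independent $[0,1]$-valued terms, so $\mathbb E[e^{-Y_n}\mid\mathcal F_n]\le e^{-\bar Y_n/2}$. Markov's inequality gives $\sum\bar Y_n\le2\sum Y_n+2\ln T$ with probability at least $1-1/T$. On both events, $\sum_n\bar Y_n\le Cm\ln T$.

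*Step 3: widths.* By convexity and (8),
$$\|\mathbf S_n(P_n)\|^2_{V_n^{-1}}\le T\sum_{i\in\mathcal U_n}\mathbb E_{\boldsymbol\psi\sim P_n}\|\mathbf x_i[\boldsymbol\psi]\|^2_{V_n^{-1}}\le\frac{T\bar Y_n}{p_n}.$$
Cauchy–Schwarz, (9) and (4) now give
$$\frac1T\sum_n\|\mathbf S_n(P_n)\|_{V_n^{-1}}\le\Big(\sum_n\frac1{T^2p_n}\Big)^{1/2}\Big(T\sum_n\bar Y_n\Big)^{1/2}\le Ce^{L^2/2}\sqrt{mT}\,\ln T\le C\sqrt m\,R\ln T.$$
On the event of Lemma 3, $V_n\succeq\lambda I$ implies
$$\mathrm{wd}_n(P_n)\le3E_n+2\sqrt\lambda\,\|\mathbf S_n(P_n)\|_{V_n^{-1}}.$$
Since $\frac1T\sum_nE_n\le C\sqrt\lambda\,R\ln T$, the lemma follows. ∎

### C.2. Proof of Theorem 1

If $B\le D$, the claimed lower bound is nonpositive. The same holds if $L^2>\ln T$, since then $R=T/2$ by (4). Assume neither holds, and write $\mathrm{wd}_n=\mathrm{wd}_n(P_n)$.

*Step 1: the plans are nearly optimal.* Suppose that (7) and the event of Lemma 3 hold. For each parameter vector $\boldsymbol\theta$ and each plan $P$,
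$$|\widehat{\boldsymbol\theta}_n^\top\widehat{\mathbf S}_n(P)-\boldsymbol\theta^\top\mathbf S_n(P)|\le|(\widehat{\boldsymbol\theta}_n-\boldsymbol\theta)^\top\widehat{\mathbf S}_n(P)|+E_n\le\mathrm{wd}_n(P).$$
Let $\mathbf S\in\mathcal P(\mathcal U_n)$ satisfy $\mathbf v_{<n}+W_*^\top\mathbf S\le B_n\mathbf 1$. By Lemma 1, $\mathbf S=\mathbf S_n(P)$ for some plan $P$. This plan is feasible for (6), with objective at least $\boldsymbol\mu_*^\top\mathbf S$. Consequently
$$\boldsymbol\mu_*^\top\mathbf S_n(P_n)\ge\boldsymbol\mu_*^\top\mathbf S-2\,\mathrm{wd}_n,\qquad\mathbf v_{<n}+W_*^\top\mathbf S_n(P_n)\le(B_n+2\,\mathrm{wd}_n)\mathbf 1.\tag{10}$$

*Step 2: the shadow solution.* Let $\mathbf z_{i,0}\in\mathrm{conv}\{\mathbf x_i(a)\}$ be $(1-D/B)$ times the contribution of request $i$ to a hindsight optimum. Let $\mathbf y_{i,n}=\mathbb E_{\boldsymbol\psi\sim P_n}\mathbf x_i[\boldsymbol\psi]$.

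If $i\in\mathcal U_n$ does not arrive in slot $n$, set $\mathbf z_{i,n+1}=\mathbf y_{i,n}$ with probability $(1/T-p_{i,n})/(1-p_{i,n})$, and set $\mathbf z_{i,n+1}=\mathbf z_{i,n}$ otherwise. These independent coins belong to the analysis only, and we add them to the filtration. Define
$$\mathbf Z_n=\sum_{i\in\mathcal U_n}\mathbf z_{i,n}\in\mathcal P(\mathcal U_n),\qquad\bar r_n=r_{<n}+\boldsymbol\mu_*^\top\mathbf Z_n,\qquad\bar{\mathbf v}_n=\mathbf v_{<n}+W_*^\top\mathbf Z_n.$$

Each $i\in\mathcal U_n$ either arrives or is overwritten with total probability exactly $1/T$. In both cases, its contribution to $(\bar r,\bar{\mathbf v})$ is replaced by one with mean $(\boldsymbol\mu_*^\top\mathbf y_{i,n},W_*^\top\mathbf y_{i,n})$. Thus
$$\begin{aligned}\bar r_{n+1}-\bar r_n&=\tfrac1T\boldsymbol\mu_*^\top\big(\mathbf S_n(P_n)-\mathbf Z_n\big)+M_{n+1}-M_n,\\ \bar{\mathbf v}_{n+1}-\bar{\mathbf v}_n&=\tfrac1T\big(\mathbf v_{<n}+W_*^\top\mathbf S_n(P_n)-\bar{\mathbf v}_n\big)+\mathbf M_{n+1}-\mathbf M_n,\end{aligned}\tag{11}$$
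where $M$ and $\mathbf M$ are martingales started at zero.

Given $\mathcal F_n$, the changes due to different requests are independent. In each coordinate they lie in $[-1,1]$ and are nonzero with probability at most $1/T$. Reveal them one at a time and apply (F1) with $b=2$ and $v=N$. With probability at least $1-1/T$, we have $|M_n|\le\Gamma$ and $\|\mathbf M_n\|_\infty\le\Gamma$ for all $n\le N$.

Next, $1-\Phi(q_N)\le T^{-9}$ implies $q_N\ge3\sqrt{\ln T}\ge L+2\sqrt{\ln T}$. So $\mathcal U_N=\emptyset$ with probability at least $1-1/T$.

From now on, assume all these events and the event of Lemma 4. By that lemma, (4) and the choice of $C_2$,
$$\Gamma+\frac2T\sum_{n<N}(\mathrm{wd}_n+\Gamma)\le D.\tag{12}$$
In particular $B_N\le B$.

*Step 3: feasibility.* We show by induction that $\bar{\mathbf v}_n-\mathbf M_n\le(B_n-\Gamma)\mathbf 1$. This holds at $n=0$, because $\bar{\mathbf v}_0\le(B-D)\mathbf 1$.

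If it holds at $n$, then $\bar{\mathbf v}_n\le B_n\mathbf 1$, so (10) applies with $\mathbf S=\mathbf Z_n$. By (11),
$$\begin{aligned}\bar{\mathbf v}_{n+1}-\mathbf M_{n+1}&=\big(1-\tfrac1T\big)(\bar{\mathbf v}_n-\mathbf M_n)+\tfrac1T\big(\mathbf v_{<n}+W_*^\top\mathbf S_n(P_n)-\mathbf M_n\big)\\&\le\Big[\big(1-\tfrac1T\big)(B_n-\Gamma)+\tfrac1T(B_n+2\,\mathrm{wd}_n+\Gamma)\Big]\mathbf 1=(B_{n+1}-\Gamma)\mathbf 1.\end{aligned}$$
Hence the total consumption is $\bar{\mathbf v}_N\le B_N\mathbf 1\le B\mathbf 1$. Consumption is nonnegative, so the stopping rule is never triggered.

*Step 4: reward.* By (10) with $\mathbf S=\mathbf Z_n$, the drift of $\bar r_n$ in (11) is at least $-2\,\mathrm{wd}_n/T$. With (12), this gives
$$\mathrm{REW}=\bar r_N\ge\bar r_0-\Gamma-\frac2T\sum_{n<N}\mathrm{wd}_n\ge\Big(1-\frac DB\Big)\mathrm{OPT}-D.$$
The failure events have total probability $O(1/T)$, and $\mathrm{OPT}\le T$. They therefore cost $O(1)$ in expectation. ∎

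## D. Lower Bounds

**Proof of Theorem 2.** Let $C_3$ be a large constant. If $R\le C_3\sqrt T$, take $W_*=0$, give every request the contexts $\mathbf e_1$ and $\mathbf e_2$ (and $\mathbf 0$ for any other arm), and apply (F5).

Otherwise choose $s\le0$ and a measure $\Delta$ feasible in (3) whose mass $\eta=\Delta([0,L])$ satisfies $T\Phi(s)\eta\ge R/2$. Let $\Delta=\Delta^+-\Delta^-$ be its Jordan decomposition.

*The instances.* Let $\boldsymbol\mu_*=\mathbf e_1$, let every column of $W_*$ be $\mathbf e_2$, and let outcomes be deterministic. All $K$ arms of a request have the same context. We define two worlds, $+$ and $-$. In each, the $T$ pairs (type, base time) are i.i.d. with the following law.

| Type | Context | Measure of base times in world $\pm$ |
|---|---|---|
| high | $\frac12\mathbf e_1+\frac{4B}T\mathbf e_2$ | $(\frac14-\frac{\lVert\Delta\rVert}{16})\delta_0+\frac18\Delta^\pm$ |
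| low | $\frac14\mathbf e_1+\frac{4B}T\mathbf e_2$ | $\frac\eta{32}\delta_0$ |
| null | $\mathbf 0$ | $(\frac34-\frac{\lVert\Delta\rVert}{16}-\frac\eta{32})\delta_0+\frac18\Delta^\mp$ |

The budget pays for $T/4$ non-null requests. A request is high with probability $\frac14\pm\frac\eta{16}$.

*The worlds are hard to distinguish by time $s$.* For each request, record its type and arrival time if it arrives by time $s$, and record a blank otherwise. The blank has the same probability in both worlds. The high densities differ by $G_\Delta\varphi/8$ between the worlds, and the null densities differ by the opposite amount. All four densities are at least $\varphi/8$.

The $\chi^2$-divergence per request is therefore at most $\|G_\Delta\|_s^2/4\le1/(4T)$. The full records have relative entropy at most $1/4$. By Pinsker's inequality, their total variation distance is below $0.36$.

*The worlds require opposite decisions.* Let $X$ be the number of low requests that arrive by time $s$. It is binomial with mean $T\eta\Phi(s)/32\ge R/64$. Let $\mathcal A$ be the event that the learner collects reward from at least half of them. This event depends only on the record and the learner's randomness, so
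$$\mathbb P_+(\mathcal A)+\mathbb P_-(\mathcal A^c)\ge0.64.$$

We have $T\eta\ge R>C_3\sqrt T$. By Chebyshev's inequality, each of the following fails with probability at most $1/20$:

- in either given world, $X\ge R/128$;
- in world $+$, at least $T/4$ requests are high;
- in world $-$, at most $T/4$ requests are non-null.

On these events, OPT in world $+$ spends its whole budget on high requests, so each low request served loses $1/4$. In world $-$, OPT serves everything, so each low request missed loses $1/4$. Since $\mathrm{REW}\le\mathrm{OPT}$ always holds, the two expected regrets sum to at least $(0.64-0.2)R/1024$. Some fixed instance therefore has regret at least $cR$. ∎

**Proof of Proposition 1.** Take $s=0$ and $\Delta=\frac12(\delta_L-e^{-L}\delta_0)$, which has mass $\eta=(1-e^{-L})/2$. Its convolution with the Laplace density vanishes on $(-\infty,0]$. The two worlds above then produce identically distributed records, and $\mathbb EX=T\eta/64$. For large $T$, the same argument gives regret $\Omega(\eta T)$. ∎

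## E. The Threshold

The two expressions for $\gamma_*$ in (2) agree. Substituting $\omega=\sin\theta$ and using Gauss's formula shows that the integral equals $\pi/(2\,\mathrm{AGM}(3,\sqrt8))$, and $\mathrm{AGM}(3,\sqrt8)=\mathrm{AGM}(4,2)=2\,\mathrm{AGM}(1,2)$. Put $A=3\gamma_*/2$ and $x_+=\max\{x,0\}$.

### E.1. An Extremal Function

**Lemma 5.** *There is a function $u:(-\infty,\sqrt3]\to\mathbb R$ with*
$$u(x)<x^2/2\ \text{ for }0\le x<\sqrt3,\qquad u(x)<x^2/4-A\ \text{ for }x<-\sqrt6,\tag{13}$$
*and with the following property. Let $\kappa>0$, and let $F$ be an entire function such that*
$$\ln|F(\zeta)|\le\tfrac12(\mathrm{Re}\,\zeta)_+^2\ \text{ on }\mathbb C,\qquad\ln|F(x)|\le\tfrac14x^2-\kappa^2A\ \text{ on }[-\sqrt6\kappa,0].\tag{14}$$
*Then $\ln|F(\kappa x)|\le\kappa^2u(x)$ for all $x\le\sqrt3$.*

**Proof.** Using the principal square root, define
$$z(\omega)=(1-\omega)\sqrt{\frac{3+\omega}{1+\omega}},\qquad y(\omega)=z(-\omega).$$
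These functions are holomorphic off $[-3,-1]$ and off $[1,3]$ respectively. For real $\omega>-1$,
$$z'(\omega)=-\frac{\omega^2+3\omega+4}{(3+\omega)^{1/2}(1+\omega)^{3/2}}<0.$$
So $z$ maps $[0,\infty)$ bijectively onto $(-\infty,\sqrt3]$, with $z(0)=\sqrt3$, $z(1)=0$ and $z(3)=-\sqrt6$. At infinity, $z=-\omega+O(1/\omega)$. The even function $z+y$ is therefore $O(\omega^{-2})$.

On $\Omega=\{\mathrm{Re}\,\omega>0\}\setminus[1,3]$, define
$$U(\omega)=\frac34+\frac14\mathrm{Re}\big(z(\omega)^2\big)+\frac12\mathrm{Re}\int_0^\omega y\,dz.$$
Then $dU=\frac12\mathrm{Re}\big((z+y)\,dz\big)$ and $U(0)=3/2$.

On both sides of the slit $[1,3]$, $y$ is purely imaginary and $z'$ is real. The singularity of $y$ at $1$ has order $|\omega-1|^{-1/2}$, which is integrable. The period of the integral around the slit thus has zero real part. It follows that $U$ is single-valued and harmonic on $\Omega$, and continuous on its closure. It is bounded because $(z+y)z'=O(\omega^{-2})$.

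*Values on the imaginary axis.* Here $y=\bar z$, so $dU=\mathrm{Re}\,z\;d(\mathrm{Re}\,z)$. Since $U(0)=z(0)^2/2$, we obtain $U=\frac12(\mathrm{Re}\,z)^2$.

*Values on the slit.* Here $U-z^2/4$ is constant, and equal to
$$U(1)=\frac34-\frac12\int_0^1\frac{12+5\omega-\omega^3}{\sqrt{(1-\omega^2)(9-\omega^2)}}\,d\omega.$$
The term $12$ contributes $3\gamma_*$ to the integral. The remaining part has antiderivative $-\frac12\sqrt{(1-\omega^2)(9-\omega^2)}$ and contributes $3/2$. So $U=z^2/4-A$ on $[1,3]$.

*Comparison.* We may assume $F\not\equiv0$. The function $\ln|F(\kappa z(\omega))|-\kappa^2U(\omega)$ is subharmonic on $\Omega$. It is bounded above, since $\mathrm{Re}\,z$ is bounded above on $\Omega$. By (14), its upper limit is nonpositive on the imaginary axis and on the slit. By (F4) it is nonpositive everywhere. Setting $u(z(\omega))=U(\omega)$ for $\omega\ge0$ gives the stated bound on $F$.

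*Strict inequalities.* On $(0,1)$ we have $y>z$, so $(U-z^2/2)'=\frac12(y-z)z'<0$. The difference $U-z^2/2$ vanishes at $0$, which proves the first part of (13). On $(3,\infty)$ we have $y>0$, so $(U-z^2/4)'=\frac12yz'<0$. The difference $U-z^2/4$ equals $-A$ at $3$, which proves the second part. ∎

### E.2. Proof of Theorem 3

Choose $\kappa$ with $\kappa^2A=\frac12\ln T$. Then $L=\kappa\sqrt{3\gamma_*/\gamma}$.

*Above the threshold.* Here $L\le(\sqrt3-3b)\kappa$ for some $b=b(\epsilon)>0$. Let $s_0=-b\kappa$. For $s\le s_0$ we have $\Phi(s)\eta(s)\le e^{-b^2\kappa^2/2}$. For $s_0\le s\le0$ we have $\Phi(s)\eta(s)\le\eta(s_0)$. It remains to bound $\eta(s_0)$.

Let $\Delta$ be feasible in (3) at $s_0$, and define
$$\Psi(x)=\int\Phi(x+s_0-\tau)\,d\Delta(\tau),\qquad F(\zeta)=\iint_{t\ge\tau-s_0}e^{\zeta t}\varphi(t)\,dt\,d\Delta(\tau).$$
Then $F$ is entire, and $F(x)=e^{x^2/2}\Psi(x)$ for real $x$. Since $\tau-s_0\ge0$ and $\|\Delta\|\le1$,
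$$|F(\zeta)|\le\int_0^\infty e^{t\,\mathrm{Re}\,\zeta}\varphi(t)\,dt\le e^{(\mathrm{Re}\,\zeta)_+^2/2}.$$
For $x\le0$, Cauchy–Schwarz gives
$$|\Psi(x)|=\Big|\int_{-\infty}^{x+s_0}G_\Delta\varphi\Big|\le T^{-1/2}\Phi(x)^{1/2}\le T^{-1/2}e^{-x^2/4}.$$
Thus (14) holds.

Let $x_1=\sqrt3-b$. For all $\tau\in[0,L]$ we have $\kappa x_1+s_0-\tau\ge b\kappa$. By Lemma 5,
$$\Delta([0,L])\le|\Psi(\kappa x_1)|+e^{-b^2\kappa^2/2}\le e^{\kappa^2(u(x_1)-x_1^2/2)}+e^{-b^2\kappa^2/2}.$$
By (13), both terms are negative powers of $T$ with exponents depending only on $\epsilon$. Hence $R\le T^{1-c(\epsilon)}$ for large $T$.

*Below the threshold.* Here $L\ge L_1:=(\sqrt3+b)\kappa$ for some $b=b(\epsilon)>0$. Suppose that $\eta(0)<1/2$. Lemma 2 then supplies $w$ with $\|w\|_0\le\sqrt T/2$ and $\frac12\le H_w\le\frac32$ on $[0,L]$. Define the entire function
$$F(\zeta)=\frac1{2\sqrt T}\int_{-\infty}^0w(t)\,e^{-t\zeta/\sqrt2}\varphi(t)\,dt.$$
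By Cauchy–Schwarz,
$$|F(\zeta)|^2\le\int_{-\infty}^0e^{-\sqrt2\,t\,\mathrm{Re}\,\zeta}\varphi(t)\,dt\le e^{(\mathrm{Re}\,\zeta)_+^2}.$$
For real $x$,
$$F(x)=\tfrac12T^{-1/2}e^{x^2/4}H_w(-x/\sqrt2).$$
If $x\in[-\sqrt6\kappa,0]$, then $-x/\sqrt2\in[0,L]$. So (14) holds again.

Apply Lemma 5 at $x_2=-\sqrt2(\sqrt3+b)<-\sqrt6$. This gives
$$H_w(L_1)\le2\exp\big(\kappa^2(u(x_2)+A-x_2^2/4)\big).$$
By (13) the right side tends to zero, which contradicts $H_w(L_1)\ge1/2$ for large $T$. Hence $\eta(0)\ge1/2$ and $R\ge T/4$. ∎

## F. The Rate above the Threshold

**Proof of Theorem 4, upper bound.** Let $n=\lceil4\ln T/\ln\gamma\rceil$. Then $n/L^2\ge4\gamma/\ln\gamma\ge e\sqrt\gamma$. Fix $s\le0$ and a measure $\Delta$ feasible in (3).

Expand $G_\Delta=\sum_k\big(\int\tau^kd\Delta\big)\mathrm{He}_k/k!$ in the Hermite polynomials, which satisfy $\int\mathrm{He}_k^2\varphi=k!$. Let $Q$ be the part of degree at most $n$. Then $\int Q\varphi=\Delta([0,L])$, and
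$$\int(G_\Delta-Q)^2\varphi\le\sum_{k>n}\frac{L^{2k}}{k!}\le\sum_{k>n}\gamma^{-k/2}\le\frac1T.$$
Hence $\|Q\|_s\le2T^{-1/2}$.

Let $r=\sqrt n$ and $I=[s-r,s]$. The unweighted $L^2(I)$ norm of $Q$ is at most $CT^{-1/2}e^{(|s|+r)^2/4}$. Expand $Q$ in the Legendre polynomials of $I$, and use the bound $|P_k(x)|\le(2\max\{1,|x|\})^k$. For all real $t$ this gives
$$|Q(t)|\le\frac{n+1}{\sqrt r}\,\|Q\|_{L^2(I)}\Big(2+\frac{4(|t|+|s|)}r\Big)^n\le C^nT^{-1/2}\,e^{(|s|+r)^2/4+2r|s|+2r|t|}.$$
Integrate against $\varphi$, using $\int e^{2r|t|}\varphi\le2e^{2n}$, and multiply by $\Phi(s)\le e^{-s^2/2}$. Since
$$-s^2/2+(|s|+r)^2/4+2r|s|\le7n,$$
we obtain $\Phi(s)\Delta([0,L])\le C^nT^{-1/2}$. Therefore $R\le C^n\sqrt T$.

**Lower bound.** Let $n$ be the largest even integer not exceeding $\ln T/(2\ln\gamma)$. If $n=0$, the claim follows from (4). Otherwise $n\ge\ln T/(4\ln\gamma)$. For large $\gamma_0$ we then have $L\le\sqrt n/100$ and $4n/L^2\le\gamma$. Consider
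$$G(t)=T^{-1/2}\Big(\frac{\sqrt n}L\Big)^n\big(e^{Lt/n}-e^{-L/\sqrt n}\big)^n\ \ge0.$$

By the binomial theorem, $G=G_\Delta$ for a signed measure $\Delta$ on $\{0,L/n,\dots,L\}$ with
$$\|\Delta\|\le T^{-1/2}(4n/L^2)^{n/2}e^{L^2/2}\le T^{-1/2+1/4+1/(2\gamma)}\le1.$$

The exponential function is $1$-Lipschitz on $(-\infty,0]$, and $|1+x|\le e^{x^2/8}$ for $x\le0$. So for $t\le0$,
$$G(t)\le T^{-1/2}|1+t/\sqrt n|^n\le T^{-1/2}e^{t^2/8}.$$
Hence $\|G\|_0\le T^{-1/2}$, and $\Delta$ is feasible at $s=0$.

For $t\ge\sqrt n/2$, convexity of the exponential gives $G(t)\ge T^{-1/2}(3/2)^ne^{-L\sqrt n}$. Therefore
$$\eta(0)\ge\int G\varphi\ge T^{-1/2}(3/2)^ne^{-n/100}\big(1-\Phi(\sqrt n/2)\big)\ge cT^{-1/2}e^{n/5}.$$
Since $R\ge T\eta(0)/2$, the proof is complete. ∎

## G. Regret without Timestamps

**Proof of Theorem 5.** In units of $\sigma$, all base times lie in $[0,L_0]$, where $L_0=1/\sigma_0$. Fix a small $\epsilon>0$. All $o(\cdot)$ terms below are uniform over instances.

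*Step 1: a compact family of analytic curves.* Consider pairs $(\alpha,\nu)$, where $\nu$ is a probability measure on $[0,L_0]$ and $\alpha$ is a signed measure with $-\nu\le\alpha\le\nu$. These pairs form a weak-* compact set. To each pair associate the curve
$$f=(\alpha*\Phi)\circ(\nu*\Phi)^{-1},$$
extended continuously to $[0,1]$.

This curve is $1$-Lipschitz, is real analytic on $(0,1)$, and satisfies $f(1)=\alpha([0,L_0])$. Each of its values depends continuously on $(\alpha,\nu)$. The set $\mathcal C$ of all such curves is therefore compact in $C[0,1]$.

Two curves in $\mathcal C$ that agree on $[0,\epsilon]$ agree everywhere. By compactness there is $\epsilon'>0$ such that any two curves within $2\epsilon'$ on $[0,\epsilon]$ are within $\epsilon$ at $1$.

*Step 2: forecasting.* For a policy $\boldsymbol\psi$ and a coordinate $l$, let $f$ be the curve of
$$\nu=\frac1T\sum_i\delta_{\tau_i},\qquad\alpha=\frac1T\sum_i\mathbf x_i[\boldsymbol\psi]_l\,\delta_{\tau_i}.$$
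Apply Hoeffding's inequality, with a union bound from Lemma 1. With probability $1-o(1)$, the following holds for all $\boldsymbol\psi$, $l$ and $j\le T$. The number of arrivals by time $(\nu*\Phi)^{-1}(j/T)$ is $j+o(T)$, and the sum of $\mathbf x_i[\boldsymbol\psi]_l$ over them is $Tf(j/T)+o(T)$.

Hence the sum over the first $j$ arrivals, which the learner observes, is also $Tf(j/T)+o(T)$. After $\lceil\epsilon T\rceil$ rounds, the learner picks a curve of $\mathcal C$ within $\epsilon'$ of the normalized partial sums on $[0,\epsilon]$. The true curve qualifies. By Step 1, $T$ times the value of the chosen curve at $1$ estimates $\sum_i\mathbf x_i[\boldsymbol\psi]_l$ to within $\epsilon T$.

*Step 3: estimation.* In these first rounds the learner plays uniformly random arms, which we may draw in advance for every request. Let $t_0=\Phi^{-1}(\epsilon/2)$. With probability $1-o(1)$, all requests with $t_i\le t_0$ fall in these rounds.

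Request $i$ arrives by $t_0$ and draws arm $a$ with probability at least $p=\Phi(t_0-L_0)/K$, independently over $i$. By Hoeffding's inequality for each entry, with probability $1-o(1)$ the design matrix satisfies
$$V\succeq p\sum_{i,a}\mathbf x_i(a)\mathbf x_i(a)^\top-o(T)I.$$

For each parameter vector $\boldsymbol\theta$, the learner picks $\tilde{\boldsymbol\theta}$ in the intersection of the unit ball with the confidence ellipsoid (7). On the event (7), $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|_V^2\le16\lambda=o(T)$ and $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|_2\le2$. So $\sum_{i,a}\big((\tilde{\boldsymbol\theta}-\boldsymbol\theta)^\top\mathbf x_i(a)\big)^2=o(T)$. By Cauchy–Schwarz, $|(\tilde{\boldsymbol\theta}-\boldsymbol\theta)^\top\mathbf S|=o(T)$ uniformly over $\mathbf S\in\mathcal P([T])$.

*Step 4: commitment.* The learner now knows the total mean reward and consumption of every plan, over all $T$ requests, to within $\xi=2\sqrt m\,\epsilon T$. Take $\epsilon$ small enough that $4\xi\le\rho T$. The learner maximizes estimated reward subject to estimated consumption at most $B-3\xi$, and follows this plan in the remaining rounds.

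The plan's true mean consumption is at most $B-2\xi$. The initial rounds add at most $\xi$, and random fluctuations add $o(T)$. So with probability $1-o(1)$, play is not stopped.

By Lemma 1, the hindsight optimum scaled by $1-4\xi/B$ is realized by a plan, and this plan is feasible for the estimated program. Therefore
$$\mathbb E[\mathrm{REW}]\ge(1-4\xi/B)\,\mathrm{OPT}-3\xi-o(T)\ge\mathrm{OPT}-(4/\rho+3)\,\xi-o(T).$$
Letting $\epsilon$ tend to zero sufficiently slowly with $T$ completes the proof. ∎
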